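# THE EXACT COST OF PRE-TESTING FOR WEAK PROXIES IN PROXY-SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Cavaliere and Fanelli (2024) propose a bootstrap pre-test of instrument relevance for proxy-SVARs and show that its outcome is asymptotically independent of the data when the proxies are strong or local-to-zero. They leave uniformity open. We show that uniformity fails: at an intermediate strength, an otherwise valid confidence interval for an impulse response can have coverage arbitrarily near zero given that the proxy passes their test. We then determine, with its exact constant, the smallest worst-case dependence between outcome and data among all pre-tests with given error probabilities. For fixed hypotheses it is of order $T^{-1/2}$. It is attained by comparing the Fisher transform of the smallest canonical correlation between proxies and VAR residuals with a random threshold. The guarantee is uniform in the strength of the proxies and holds conditionally on either outcome. It covers any number of proxies, conditional heteroskedasticity and censoring, and requires neither an Edgeworth expansion nor a long-run variance estimator.

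## 1. Introduction

Inference in SVARs identified by external instruments (Mertens and Ravn, 2013) is standard when the instruments are strong, and calls for robust methods when they are weak (Staiger and Stock, 1997; Montiel Olea, Stock and Watson, 2021). Practitioners choose between the two by a pre-test, which can itself distort the inference that follows (Andrews, Stock and Sun, 2019).

Angelini, Cavaliere and Fanelli (2024), henceforth ACF, address this problem with a normality statistic $\tau^*_{T,N}$ computed from $N$ bootstrap replications. Their Propositions 5–7 state that the test has correct size under strong proxies (given an Edgeworth expansion), that it is consistent against local-to-zero proxies, and that in these two cases

$$P(\rho_T\le x_1,\ \tau^*_{T,N}\le x_2)-P(\rho_T\le x_1)P(\tau^*_{T,N}\le x_2)\to0\tag{1}$$

for any statistic $\rho_T$ of the original sample. Cavaliere, Fanelli and Georgiev (2025) extend the absence of pre-testing bias under the null to a wide class of bootstrap diagnostics, and Junare (2026) establishes it for non-Gaussian SVARs.

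Result (1) leaves three questions open. First, it does not cover the intermediate strengths of Andrews and Cheng (2012), and ACF explicitly refrain from claiming uniformity. Second, it is silent on probabilities conditional on a rare outcome, such as the acceptance of a weak proxy. Third, it has no rate, so it does not say how little bias is possible.

This paper answers the three questions. We first show that (1) is not uniform, even in a Gaussian model and with ACF's recommended tuning. Our main result then identifies the best that any pre-test can do. Let $r$ be the smallest canonical correlation between the proxies and the VAR innovations. Consider all tests that reject relevance with probability at most $\alpha$ when $r\ge r_1$, and accept it with probability at most $\delta$ when $r\le r_0$. We prove that

$$\inf_{\text{tests}}\ \sup_{P}\ \sup_{E}\big|P(E\mid\text{accept})-P(E\mid\text{reject})\big|\ \sim\ \frac{\bar\sigma}{\sqrt{2\pi T}}\cdot\frac{\log\dfrac{(1-\alpha)(1-\delta)}{\alpha\delta}}{\operatorname{artanh}r_1-\operatorname{artanh}r_0}.\tag{2}$$

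Here $E$ ranges over all events determined by the data, and $P$ over proxy-SVARs of every strength with mixing innovations. The constant $\bar\sigma$ measures volatility and equals one for Gaussian innovations. The four design parameters may vary with $T$. We obtain the same kind of exact result for the additive criterion in (1). The optimal test is explicit and does not involve $\bar\sigma$.

Several ingredients come from earlier work. Measuring relevance by a smallest root goes back to Anderson (1951), Cragg and Donald (1993) and Stock and Yogo (2005); see Lewis and Mertens (2022) for a robust version. Adding noise to a selection rule, including logistic noise, is due to the selective inference literature (Tian and Taylor, 2018; Zrnic and Jordan, 2023). Bi, Kang and Taylor (2020) randomize the first-stage F-test. These papers adjust the second stage, whereas we leave it unchanged.

The closest precedent for a lower bound is Impagliazzo, Lei, Pitassi and Sorrell (2022), who use random thresholds and find the order of the sample size needed to test a coin replicably. Their result corresponds to the order of our additive bound, for Bernoulli data and fixed error probabilities. To our knowledge, the exact constant, the conditional form (2), its uniform attainment with dependent data and several proxies, and the counterexample are new.

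Section 2 presents the counterexample. Sections 3 and 4 give the model and the assumptions. Section 5 develops the test, its optimality and the implications for post-test inference. Section 6 concludes. All proofs are in the Supplement.

## 2. Motivating example: a proxy of intermediate strength

Consider a static bivariate model with target shock $\varepsilon_{1,t}$ and a proxy $w_t$ for the non-target shock:

$$Y_t=u_t=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}\begin{pmatrix}\varepsilon_{1,t}\\ \varepsilon_{2,t}\end{pmatrix},\qquad w_t=\lambda\varepsilon_{2,t}+\omega_t,$$

where $(\varepsilon_{1,t},\varepsilon_{2,t},\omega_t)'$ is i.i.d. $N(0,I_3)$. The investigator does not know that $\Sigma_u=I_2$. Let $\rho_T$ be the t-statistic, centered at the true value, of ACF's indirect estimator of the impact of the target shock on $Y_{2,t}$.

With the normalization $\lambda>0$, the first component of the estimator on which ACF base their test is

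$$\hat\theta:=\hat\Sigma_{u_1,w}\big/(\hat\Sigma_{w,u}\hat\Sigma_u^{-1}\hat\Sigma_{u,w})^{1/2}.$$

Let $\hat s$ be its standard error, and $\hat\theta^*$ its analog under the moving block bootstrap [MBB] of Brüggemann, Jentsch and Trenkler (2016) with block length $\ell$. Let $F^*_{T,N}$ be the empirical cdf of $N$ draws of $(\hat\theta^*-\hat\theta)/\hat s$. This is the first element of ACF's normalized statistic when the Cholesky root is used. With $\Phi$ the standard normal cdf and $z_{\alpha/2}:=\Phi^{-1}(1-\alpha/2)$, relevance is accepted if $|\tau^*_{T,N}|\le z_{\alpha/2}$, where

$$\tau^*_{T,N}:=N^{1/2}\,\frac{F^*_{T,N}(x)-\Phi(x)}{\{\Phi(x)(1-\Phi(x))\}^{1/2}}.$$

Standard errors use the delta method, with an estimator of the covariance matrix of the products of $(u_t',w_t)'$ whose error is $O_p(\sqrt{\ell/T})$. The sample covariance matrix of these products, or of their normalized block sums, qualifies.

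**Proposition 1 (Failure of uniformity).** *Fix $x\neq0$, $\kappa>0$ and $c_0\in\mathbb R$. Let $N\to\infty$ and $N\ell=O(T^{1-\epsilon})$ for some $\epsilon>0$. Set*

$$\lambda=\frac{\mu_T}{\sqrt T},\qquad\sin\phi=\frac{c_0}{\mu_T},\qquad\mu_T^2:=\frac{x^2\,\Phi'(x)}{2\{\Phi(x)(1-\Phi(x))\}^{1/2}}\cdot\frac{N^{1/2}}{\kappa}.$$

*Then, with $Z$ and $Z'$ independent $N(0,1)$ variables,*

$$(\rho_T,\ \tau^*_{T,N})\xrightarrow{d}\big(-Z,\ Z'+\kappa(c_0+Z)\big).$$

*Consequently:*

*(i) the difference in (1) has a strictly positive limit for all $x_1,x_2$;*

*(ii) the interval defined by $|\rho_T|\le z_{\nu/2}$ has asymptotic coverage $1-\nu$, and the acceptance probability has a positive limit. Yet, if $|c_0|>z_{\nu/2}$, the limiting coverage given acceptance tends to zero as $\kappa\to\infty$.*

ACF's choices $N=[T^{1/2}]$ and $\ell\approx5.03\,T^{1/4}$ are covered, and give $\lambda\asymp T^{-3/8}$. At this strength the skewness of the bootstrap distribution is proportional to the t-ratio of an estimated impact response. The pre-test is then a noisy test of the hypothesis that this response is zero.

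## 3. Model and measures of pre-testing bias

We use ACF's model,

$$Y_t=\Pi X_t+u_t,\qquad u_t=B\varepsilon_t,\qquad w_t=\Lambda\tilde\varepsilon_{2,t}+\omega_t\qquad(t=1,\dots,T).$$

The vector $Y_t$ is $n\times1$, $X_t$ stacks $l\ge0$ lags, $B$ is nonsingular and $E\varepsilon_t\varepsilon_t'=I_n$. The first $k\ge1$ shocks are the targets, and $\tilde\varepsilon_{2,t}$ collects the next $s\le n-k$. The error $\omega_t$ is uncorrelated with $\varepsilon_t$. The results apply equally when the instrumented shocks are the targets.

Let $\eta_t:=(u_t',w_t')'$, $d:=n+s$ and $\Sigma:=E\eta_t\eta_t'$. Since $\Sigma_{w,u}\Sigma_u^{-1}\Sigma_{u,w}=\Lambda\Lambda'$, the smallest canonical correlation $r$ between $u_t$ and $w_t$ is the smallest singular value of $\Sigma_w^{-1/2}\Lambda$. We define the *strength* of the proxies under the data generating process [DGP] $P$ as

$$\zeta(P):=\operatorname{artanh}r.$$

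It is small as soon as one linear combination of the proxies is weak.

A *pre-test* is a measurable function $a_T$ of the data with values in $[0,1]$, which gives the conditional probability of accepting relevance. This includes every bootstrap test. Write $p=p(P):=E_Pa_T$. For an event $E$ determined by the data,

$$P(E\cap\text{accept})-P(E)P(\text{accept})=E_P[(a_T-p)\mathbb I_E],$$

and the supremum of the absolute value over $E$ is $\frac12E_P|a_T-p|$. We therefore define the *pre-testing bias* as

$$\mathcal B(a_T,P):=\frac{E_P|a_T-p|}{2\psi(p)}\qquad(0/0:=0).$$

The weight $\psi:[0,1]\to[0,1]$ is any fixed 1-Lipschitz function with $\psi(p)\ge p(1-p)$. Three choices are of special interest:

| $\psi(p)$ | $\mathcal B$ is the supremum over $E$ of |
|---|---|
| $1$ | $\lvert P(E\cap\text{accept})-P(E)P(\text{accept})\rvert$, the criterion in (1) |
| $p$ | $\lvert P(E\mid\text{accept})-P(E)\rvert$ |
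| $p(1-p)$ | $\lvert P(E\mid\text{accept})-P(E\mid\text{reject})\rvert$ |

The last choice is the most demanding.

## 4. Assumptions and asymptotics

Fix $K<\infty$, $\varrho\in(0,1)$, $\bar\sigma\ge1$ and a sequence $\varsigma_j\geq 0$ with $\sum_j\varsigma_j^{1/2}<\infty$. Let $\mathcal P$ be the class of all DGPs of Section 3 that satisfy the following conditions.

**Assumption 1 (Stability).** The companion matrix $\mathcal C$ satisfies $\|\mathcal C^j\|\le K\varrho^j$ for all $j$. The initial value $X_1$ is fixed, with $\|X_1\|\le K$.

**Assumption 2 (Innovations and proxies).** (i) $\eta_t$ is a strictly stationary, zero-mean, serially uncorrelated process. (ii) The eigenvalues of $\Sigma$ lie in $[1/K,K]$. (iii) The strong mixing coefficient of $\eta_t$ at lag $j\ge1$ is at most $\varsigma_j$. (iv) The joint cumulants of $\eta_t$ up to order eight are absolutely summable over lags, with sums at most $K$.

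**Assumption 3 (Volatility index).** $\sigma(P)\le\bar\sigma$, where, with $\xi_t:=\Sigma^{-1/2}\eta_t$,

$$\sigma^2(P):=\sup_M\sum_{j\in\mathbb Z}\operatorname{Cov}\big(\tfrac12\xi_t'M\xi_t,\ \tfrac12\xi_{t-j}'M\xi_{t-j}\big).$$

The supremum is over symmetric $M$ with $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=2$.

Assumptions 1 and 2 are uniform counterparts of ACF's conditions. They allow conditional heteroskedasticity and zero-censored proxies, and they place no rank or rate condition on $\Lambda$. They already imply that $\sigma(P)$ is bounded, so Assumption 3 only names the bound. For i.i.d. Gaussian $\eta_t$, $\sigma(P)=1$.

The investigator chooses error probabilities $\alpha,\delta\in(0,1/3]$ and thresholds $0\le\zeta_0<\zeta_1\le\bar\zeta$. All four may depend on $T$, while $\bar\zeta$ is fixed. We take $K$ large enough, given $\bar\sigma$, $\bar\zeta$ and $\varrho$, for $\mathcal P$ to contain the i.i.d. designs of Section S.3.3.

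Let $\mathcal A_T$ be the set of pre-tests such that, for all $P\in\mathcal P$,

$$p(P)\ge1-\alpha\ \text{ if }\ \zeta(P)\ge\zeta_1,\qquad p(P)\le\delta\ \text{ if }\ \zeta(P)\le\zeta_0.$$

Define

$$G(p):=\int_{1/2}^p\frac{dv}{\psi(v)},\qquad D:=G(1-\alpha)-G(\delta),\qquad\Delta:=\zeta_1-\zeta_0,\qquad b_T:=\frac{D}{\Delta\sqrt T}.$$

Note that $D\ge1/3$. Our upper bounds use the rate condition

$$b_T^3/\min(\alpha,\delta)\to0.\tag{3}$$

For fixed $\alpha$ and $\delta$, this is just $\Delta\sqrt T\to\infty$.

## 5. Testing instrument relevance

### 5.1 A test with a random threshold

Regress $(Y_t',w_t')'$ on $X_t$ by least squares, and let $\hat\Sigma$ be the sample second moment matrix of the residuals. If it is singular or undefined, set $\hat\Sigma:=I_d$. Let $\hat\zeta$ be the strength computed from $\hat\Sigma$. Our test is

$$a_T^\circ:=h_T(\hat\zeta),\qquad h_T(y):=G^{-1}\Big(G(\delta)+D\,\Big[\frac{y-\zeta_0}{\Delta}\Big]_0^1\Big),\tag{4}$$

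where $[\cdot]_0^1$ truncates to $[0,1]$. For $\psi(p)=p(1-p)$, one draws a single standard logistic variable $\mathcal L$ and accepts relevance if

$$\mathcal L\le\log\frac{\delta}{1-\delta}+\Big[\frac{\hat\zeta-\zeta_0}{\zeta_1-\zeta_0}\Big]_0^1\log\frac{(1-\alpha)(1-\delta)}{\alpha\delta}.$$

**Proposition 2 (Uniform power function and uniform independence).** *Under (3), uniformly in $P\in\mathcal P$:*

*(i) $E_Pa_T^\circ=h_T(\zeta(P))+O(b_T)\,\psi\big(h_T(\zeta(P))\big)$;*

*(ii) $\mathcal B(a_T^\circ,P)\le\{\sigma(P)+o(1)\}\,b_T/\sqrt{2\pi}$.*

The proposition covers zero and repeated canonical correlations, where $\hat\zeta$ need not be asymptotically normal. It also covers proxies that weaken at different rates.

### 5.2 Optimality

The next result applies to every pre-test and does not require (3).

**Proposition 3 (Lower bound).** *For all large $T$, every $a_T\in\mathcal A_T$ satisfies*

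$$\sup_{P\in\mathcal P}\mathcal B(a_T,P)\ \ge\ \frac{\bar\sigma\,b_T}{(1+o(1))\sqrt{2\pi}+35\,\bar\sigma\,b_T},$$

*where the $o(1)$ term depends only on $T$ and $\bar\sigma$.*

The two bounds match, which gives our main result.

**Proposition 4 (Exact minimax pre-testing bias).** *Under (3),*

$$\inf_{a_T\in\mathcal A_T}\ \sup_{P\in\mathcal P}\mathcal B(a_T,P)=(1+o(1))\,\frac{\bar\sigma}{\sqrt{2\pi T}\,(\zeta_1-\zeta_0)}\int_\delta^{1-\alpha}\frac{dv}{\psi(v)}.$$

*This value is attained by test (4) with $(\alpha,\delta,\zeta_0,\zeta_1)$ replaced by*

$$\big((1-\epsilon_T)\alpha,\ (1-\epsilon_T)\delta,\ \zeta_0+\epsilon_T\Delta,\ \zeta_1-\epsilon_T\Delta\big),\qquad\epsilon_T:=b_T^{1/5}.$$

The adjustment by $\epsilon_T$ only serves to meet the error constraints exactly. We add five remarks.

(i) The choice $\psi(p)=p(1-p)$ gives (2). For ACF's criterion, $\psi\equiv1$, the integral is $1-\alpha-\delta$ and the optimal threshold is uniform rather than logistic.

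(ii) For fixed $\alpha$ and $\delta$, a test in $\mathcal A_T$ with uniformly vanishing bias exists if and only if $(\zeta_1-\zeta_0)\sqrt T\to\infty$.

(iii) Randomization is unavoidable. With $\psi(p)=p(1-p)$, a deterministic test has $\mathcal B=1$ whenever $0<p<1$. ACF's test is randomized through its $N$ draws, but in the model of Section 2 its worst-case bias still tends to 1 (Section S.3.1).

(iv) The optimal power function is essentially unique. On the designs of Section S.3.3, any asymptotically minimax test satisfies $G(p)=G(h_T(\zeta))+o(D)$ for $\zeta\in[\zeta_0,\zeta_1]$. To see this, apply (S.7) on $[\zeta_0,\zeta]$ and on $[\zeta,\zeta_1]$.

(v) The cost is not negligible in macroeconomic samples. Take $\alpha=\delta=0.05$, $\bar\sigma=1$, $r_0=0$, and $r_1=0.59$ as in ACF's strong design. The right side of (2) is about 0.22 for $T=250$ and 0.11 for $T=1000$. This is a worst case over all events, and a particular statistic may be less affected.

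### 5.3 Post-test inference on the impulse responses

In this section $\psi(p)=p(1-p)$. The first corollary strengthens each of the three properties in ACF's Propositions 5–7.

**Corollary 1 (Size, consistency and independence).** *Use test (4) with $\alpha$ fixed, $\delta=1/T$, $\zeta_1=1/\log T$ and $\zeta_0=\zeta_1/2$. For DGPs in $\mathcal P$:*

*(i) if $\Lambda_T\to\Lambda$ with $\Lambda$ nonsingular, the rejection probability tends to $\alpha$;*

*(ii) if the smallest singular value of $\Lambda_T$ is $O(T^{-c})$ for some $c>0$, the acceptance probability is $(1+o(1))/T$;*

*(iii) for either outcome,*

$$\sup_{P\in\mathcal P}\sup_E|P(E\mid\text{outcome})-P(E)|=O(T^{-1/2}\log^2T).$$

Next, let $\mathcal I^{\rm std}$ be a standard confidence set for an impulse response and $\mathcal I^{\rm rob}$ a weak-instrument robust one. Let $\mathcal P'\subseteq\mathcal P$ be a subclass that satisfies the investigator's identifying restrictions.

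**Corollary 2 (Two-step confidence sets).** *Suppose that $\mathcal I^{\rm rob}$ has asymptotic coverage at least $1-\nu$ uniformly on $\mathcal P'$, and that $\mathcal I^{\rm std}$ has it uniformly on $\mathcal P'\cap\{\zeta\ge\zeta_0\}$. Use test (4) under (3).*

*(i) Each set keeps this uniform coverage conditionally on either outcome.*

*(ii) If $\delta\to0$, reporting $\mathcal I^{\rm std}$ after acceptance and $\mathcal I^{\rm rob}$ after rejection gives asymptotic coverage at least $1-\nu$ uniformly on $\mathcal P'$.*

With $\zeta_0>0$ fixed, the condition on $\mathcal I^{\rm std}$ involves only strong-proxy asymptotics. Andrews (2018) constructs two-step sets by a different, deterministic rule, with a bounded coverage distortion.

## 6. Conclusions

A pre-test that distinguishes weak from strong proxies must depend on the data at some strength in between. We have computed the least such dependence and given a test that attains it. The test has the size, consistency and independence properties sought by ACF, and it has them uniformly and conditionally on either outcome.

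The results have three limits. Proposition 1 concerns ACF's statistic $\tau^*_{T,N}$ and not the other normality tests in their simulations, although Proposition 3 covers those too. Independence preserves the coverage of a confidence set but cannot improve it, so a standard interval remains unreliable on the rare occasions when a weak proxy is accepted. Finally, we have not studied finite-sample performance by simulation.

---

# SUPPLEMENT

## S.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Constants $C$ do not depend on $T$ or on $P\in\mathcal P$.

Let $\mathbb S$ be the space of traceless symmetric $d\times d$ matrices, with inner product $\frac12\operatorname{tr}(HM)$ and norm $|H|=\|H\|_F/\sqrt2$. We write $\zeta(\Sigma)$ for the strength computed from a positive definite $\Sigma$, and set

$$\zeta_\Sigma(H):=\zeta\big(\Sigma^{1/2}(I_d+H)\Sigma^{1/2}\big),\qquad\hat S:=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2},\qquad\hat H:=\frac{d\,\hat S}{\operatorname{tr}\hat S}-I_d\in\mathbb S.$$

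Canonical correlations are scale invariant, so $\hat\zeta=\zeta_\Sigma(\hat H)$.

We use two standard inequalities for variables whose $\sigma$-fields have strong mixing coefficient at most $\varsigma$ (Doukhan, 1994, Section 1.2). For real variables, $|\operatorname{Cov}(U,V)|\le8\varsigma^{1/2}\|U\|_{L^4}\|V\|_{L^4}$. For complex variables bounded by one in modulus, $|EUV-EU\,EV|\le16\varsigma$.

## S.2 Auxiliary lemmas

The first lemma is a perturbation form of the bound on canonical correlations in Eaton (1976).

**Lemma S.1.** *If $H_1,H_2\in\mathbb S$ and $\|H_1\|,\|H_2\|\le\epsilon<1$, then*

$$|\zeta_\Sigma(H_1)-\zeta_\Sigma(H_2)|\le\frac{1+\epsilon}{(1-\epsilon)^2}\,|H_1-H_2|.$$

*In particular, $\zeta_\Sigma$ is 6-Lipschitz on $\{|H|\le1/4\}$.*

**Proof.** Let $\mathcal J:=\operatorname{diag}(I_n,-I_s)$. The change to canonical variables is block diagonal, so it commutes with $\mathcal J$. In those variables one sees that the roots of $\det(\Sigma-y\,\mathcal J\Sigma\mathcal J)=0$ are $\{(1+r_j)/(1-r_j)\}^{\pm1}$, for the $s$ canonical correlations $r_j$, together with $n-s$ ones. Hence $e^{2\zeta(\Sigma)}$ is the $s$-th largest root. By the Courant–Fischer theorem,

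$$e^{2\zeta(\Sigma)}=\max_{\dim\mathcal V=s}\ \min_{0\ne v\in\mathcal V}\frac{v'\Sigma v}{(\mathcal Jv)'\Sigma(\mathcal Jv)}.$$

If $m_-\Sigma_1\le\Sigma_2\le m_+\Sigma_1$, replacing $\Sigma_1$ by $\Sigma_2$ multiplies each quotient by a factor in $[m_-/m_+,\,m_+/m_-]$. Therefore $|\zeta(\Sigma_1)-\zeta(\Sigma_2)|\le\frac12\log(m_+/m_-)$.

For $\Sigma_i=\Sigma^{1/2}(I_d+H_i)\Sigma^{1/2}$, we may take $m_\pm$ to be the extreme eigenvalues of $I_d+\mathcal H$, where

$$\mathcal H:=(I_d+H_1)^{-1/2}(H_2-H_1)(I_d+H_1)^{-1/2}.$$

Then $m_-\ge(1-\epsilon)/(1+\epsilon)$, and $m_+-m_-\le\sqrt2\|\mathcal H\|_F\le2|H_1-H_2|/(1-\epsilon)$. The claim follows from $\log(m_+/m_-)\le(m_+-m_-)/m_-$. ∎

**Lemma S.2.** *(i) For all $P\in\mathcal P$ and $y>0$, $P(|\hat H|>y)\le CT^{-2}y^{-4}$. For $y\le\bar\zeta$, the same bound holds for $P(|\hat\zeta-\zeta(P)|>y)$.*

*(ii) Every sequence $P_T\in\mathcal P$ has a subsequence along which $\sigma(P_T)\to\sigma$ and $\sqrt T\hat H\xrightarrow{d}\mathbb G$. Here $\mathbb G$ is centered Gaussian in $\mathbb S$, with covariance operator of norm $\sigma^2$.*

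**Proof.** (i) Let $X_t^\circ$ be the stationary version of $X_t$. It is a filter of past $u_t$ with uniformly summable coefficients. So $(\eta_t',X_t^{\circ\prime})'$ has uniformly summable cumulants up to order eight.

A joint cumulant of products is the sum, over indecomposable partitions, of products of joint cumulants (Brillinger, 1981, Theorem 2.3.2). Hence products of two coordinates have uniformly summable cumulants up to order four, and a centered sum of $m$ consecutive products has fourth moment at most $Cm^2$. Since $X_t-X_t^\circ=\mathcal C^{t-1}(X_1-X_1^\circ)$, replacing $X_t^\circ$ by $X_t$ changes such sums by $O(1)$ in $L^4$. Thus

$$\tilde\Sigma:=\tfrac1T\sum\eta_t\eta_t',\qquad\hat\Gamma:=\tfrac1T\sum\eta_tX_t',\qquad\hat Q:=\tfrac1T\sum X_tX_t'$$

are within $CT^{-1/2}$ in $L^4$ of $\Sigma$, $0$ and $Q:=EX_t^\circ X_t^{\circ\prime}$, respectively.

The matrix $Q$ is uniformly positive definite. Indeed, $X_t^\circ=\mathcal T(u_{t-1}',\dots,u_{t-l}')'$ plus an uncorrelated term, where $\mathcal T$ is block triangular with identity diagonal blocks and bounded entries.

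Now $\hat\Sigma=\tilde\Sigma-\hat\Gamma\hat Q^{-1}\hat\Gamma'$. If the three sample moments are within $y$ of their limits, and $y$ is below a small constant, then $|\hat H|\le Cy$. Markov's inequality gives the first bound for small $y$. It extends to all $y$ because $\hat H$ is bounded. The second bound follows from Lemma S.1.

(ii) By the above, for $M\in\mathbb S$,

$$\tfrac12\operatorname{tr}(M\sqrt T\hat H)=T^{-1/2}\sum_ty_t+o_p(1),\qquad y_t:=\tfrac12\xi_t'M\xi_t.$$

The $y_t$ have mean zero and autocovariances at most $C\varsigma_j^{1/2}$ in absolute value. Choose a subsequence along which their long-run variance, a quadratic form in $M$, converges.

Split the sample into $J_T$ equal blocks separated by gaps of length $g_T:=[T^{1/2}]$. Let $J_T\to\infty$ so slowly that $J_T\varsigma_{g_T}\to0$ and $J_Tg_T/T\to0$. The observations outside the blocks contribute variance $O(J_Tg_T/T)$. Treating the blocks as independent changes the characteristic function by at most $16J_T\varsigma_{g_T}$. The variances of the normalized block sums add up to the long-run variance plus $o(1)$, and their fourth moments add up to $O(1/J_T)$. Lyapunov's theorem and the Cramér–Wold device complete the proof. ∎

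The last lemma is a known Gaussian comparison, which we prove for completeness.

**Lemma S.3.** *If $Z$ is a standard Gaussian vector and $g$ is 1-Lipschitz, then $E|g(Z)-Eg(Z)|\le\sqrt{2/\pi}$.*

**Proof.** Let $\mathbb W$ be a Brownian motion and $M_t:=E[g(\mathbb W_1)\mid\mathcal F_t]-Eg(\mathbb W_1)$. The heat semigroup preserves the Lipschitz constant, so Itô's formula gives $\langle M\rangle_1\le1$. For real $y$, $\exp\{iyM_t+y^2\langle M\rangle_t/2\}$ is then a bounded martingale. With $Z'$ an independent $N(0,1)$ variable, it follows that $M_1+(1-\langle M\rangle_1)^{1/2}Z'$ has characteristic function $e^{-y^2/2}$. By the conditional Jensen inequality, $E|M_1|\le\sqrt{2/\pi}$. ∎

## S.3 Proofs of propositions and corollaries

### S.3.1 Proof of Proposition 1

*Step 1: sample quantities.* Write $\hat c:=\sqrt T\hat\Sigma_{u,w}=R(\sin\hat\phi,\cos\hat\phi)'$, with $R:=\|\hat c\|$. We have $\operatorname{Var}(u_tw_t)=I_2+O(\lambda^2)$ and $\lambda^2=O(T^{-1/2})$. Hence

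$$\hat c_1=c_0+Z_T,\quad Z_T\xrightarrow{d}N(0,1),\qquad\hat c_2=\mu_T+O_p(1),\qquad\hat\Sigma_u=I_2+O_p(T^{-1/2}).$$

In particular, $R/\mu_T\to_p1$ and $\hat\phi=O_p(\mu_T^{-1})$.

Consider $\hat\theta=\hat c_1/(\hat c'\hat\Sigma_u^{-1}\hat c)^{1/2}$. At $\Sigma_u=I_2$, its gradient in $\hat c$ has length $R^{-1}\cos\hat\phi$. Replacing $I_2$ by $\hat\Sigma_u$ changes this gradient by $O_p(T^{-1/2}\mu_T^{-1})$, and the gradient in $\sqrt T\hat\Sigma_u$ has that order too. Thus

$$\hat\theta=\sin\hat\phi\,\{1+O_p(T^{-1/2})\},\qquad\hat s=R^{-1}\cos\hat\phi\,\{1+O_p(\sqrt{\ell/T})\}.\tag{S.1}$$

The indirect estimator of the first column of $B$ is $\hat\Sigma_uv/(v'\hat\Sigma_uv)^{1/2}$, with $v:=(\cos\hat\phi,-\sin\hat\phi)'$. Its second entry is $-\sin\hat\phi+O_p(T^{-1/2})$. Since $\mu_T=o(\sqrt T)$, its standard error is $\mu_T^{-1}(1+o_p(1))$. The true value is $-c_0/\mu_T$, so $\rho_T=-Z_T+o_p(1)$.

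*Step 2: the MBB.* For $i=0,\dots,T-\ell$, let

$$U_i:=\ell^{-1/2}\sum_{t=i+1}^{i+\ell}(\eta_t\eta_t'-\Sigma),$$

and let $\bar U$ be their average. Let $i_1,\dots,i_J$ be the starting points drawn for the $J:=[T/\ell]$ complete blocks. Write

$$\sqrt T(\hat\Sigma^*-\hat\Sigma)=J^{-1/2}\sum_{j=1}^J(U_{i_j}-\bar U)+\mathcal R^*.$$

Under the joint law of data and draws, Rosenthal's inequality shows that the first term is $O(1)$ in every $L^m$. The remainder is $O(\sqrt{\ell/T})$ in every $L^m$, because each of its three sources is:

- The incomplete block has fewer than $\ell$ terms, and $J\ell/T=1+O(\ell/T)$.
- The edge effect $\sqrt{T/\ell}\,\bar U-\sqrt T(\hat\Sigma-\Sigma)$ is a weighted sum of the independent matrices $\eta_t\eta_t'-\Sigma$. Its squared weights add up to $O(\ell/T)$.
- The MBB centers each of the $\ell$ positions in a block by a mean of order $T^{-1/2}$. Each such mean multiplies a centered sum of order $\sqrt{T/\ell}$. After division by $\sqrt T$, the cross terms total $O(\sqrt{\ell/T})$ and the squared means total $O(T^{-1/2})$.

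Let $Z^*$ be the $(u,w)$ block of the first term. Its bootstrap covariance is the empirical covariance of an $\ell$-dependent sequence with bounded moments, so it equals $I_2+O_p(\sqrt{\ell/T})$. By the Berry–Esseen theorem,

$$\sup_{\|v\|=1,\ y\in\mathbb R}|P^*(v'Z^*\le y)-\Phi(y)|=O_p(\sqrt{\ell/T}).\tag{S.2}$$

Put $e_T:=T^{\epsilon/4}\sqrt{\ell/T}=o(N^{-1/2})$, and recall that $\mu_T\asymp N^{1/4}$. By Markov's inequality with $m$ large, outside a set of $P^*$-probability $o_p(N^{-1/2})$,

$$\|\mathcal R^*\|\le e_T,\qquad\|\hat\Sigma_u^*-I_2\|\le e_T,\qquad\|Z^*\|\le\mu_T/4.\tag{S.3}$$

*Step 3: the bootstrap cdf.* Let $c^*:=\sqrt T\hat\Sigma^*_{u,w}$ and $t:=\hat\theta+x\hat s=O_p(\mu_T^{-1})$. With probability tending to one, (S.3) implies $c_2^*>0$ and $\hat\theta^*=(c_1^*/\|c^*\|)(1+O(e_T))$. So $\{\hat\theta^*\le t\}$ lies between the two events

$$\big\{(1-t_\pm^2)^{1/2}c_1^*-t_\pm c_2^*\le0\big\},\qquad t_\pm:=t\pm C|t|e_T.$$

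Define $\vartheta=O_p(\mu_T^{-1})$ by $t=\sin(\hat\phi+\vartheta)$. Using (S.2) and $t\hat c_2=O_p(1)$,

$$F_T^*(x):=P^*(\hat\theta^*\le t)=\Phi\big(t\hat c_2-(1-t^2)^{1/2}\hat c_1\big)+o_p(N^{-1/2})=\Phi(R\sin\vartheta)+o_p(N^{-1/2}).$$

By (S.1), $\sin(\hat\phi+\vartheta)=\sin\hat\phi+xR^{-1}\cos\hat\phi+o_p(N^{-1/2}\mu_T^{-1})$. Expanding the left side gives

$$R\sin\vartheta=x+R\tan\hat\phi\,(1-\cos\vartheta)+o_p(N^{-1/2}).$$

Here $R\tan\hat\phi=\hat c_1+o_p(1)$. It follows that $\mu_T\vartheta\to_px$, and then

$$R\sin\vartheta=x+\frac{x^2\hat c_1}{2\mu_T^2}+o_p(N^{-1/2}).$$

By the definition of $\mu_T$,

$$N^{1/2}\,\frac{F_T^*(x)-\Phi(x)}{\{\Phi(x)(1-\Phi(x))\}^{1/2}}=\kappa(c_0+Z_T)+o_p(1).$$

Given the data, $NF^*_{T,N}(x)$ is binomial with success probability $F_T^*(x)\to_p\Phi(x)$. The conditional central limit theorem yields the joint limit.

*Step 4: consequences.* The limit of the difference in (1) is

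$$\operatorname{Cov}\big(\mathbb I\{-Z\le x_1\},\ \Phi(x_2-\kappa(c_0+Z))\big).$$

The first variable is nondecreasing in $Z$ and the second is strictly decreasing in $Z$. This covariance is therefore nonzero for all $x_1,x_2$, and it is negative. Its absolute value is the strictly positive limit meant in (i), where the difference in (1) is measured in absolute value.

For (ii), let $\mathcal Q(y):=P(|Z'+y|\le z_{\alpha/2})>0$. The limiting acceptance probability is $E\mathcal Q(\kappa(c_0+Z))>0$. Given acceptance, $Z$ has density proportional to $\Phi'(z)\mathcal Q(\kappa(c_0+z))$. As $\mathcal Q$ is integrable, this law converges to the point mass at $-c_0$ when $\kappa\to\infty$. This proves (ii).

Finally, take $E=\{|\rho_T-c_0|\le y\}$. Letting $T\to\infty$, then $\kappa\to\infty$, then $y\to0$, we get $P(E\mid\text{accept})\to1$ and $P(E\mid\text{reject})\to0$. This proves the claim in remark (iii) of Section 5.2. ∎

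### S.3.2 Proof of Proposition 2

Let $L:=D/\Delta\ge1/(3\bar\zeta)$, so that $b_T=L/\sqrt T$. By (3), $b_T\to0$. The function $h_T$ is absolutely continuous, with $|h_T'|\le L\psi(h_T)$ almost everywhere. Since $\psi$ is 1-Lipschitz, $\log\psi(h_T)$ is $L$-Lipschitz.

Write $\zeta=\zeta(P)$ and $\psi_0:=\psi(h_T(\zeta))\ge\min(\alpha,\delta)/2$. If $y_1$ and $y_2$ are within $y$ of $\zeta$, then

$$|h_T(y_1)-h_T(y_2)|\le L\psi_0\,e^{Ly}\,|y_1-y_2|.\tag{S.4}$$

Define

$$g_T(H):=\frac{h_T(\zeta_\Sigma(H/\sqrt T))-h_T(\zeta)}{b_T\psi_0},\qquad\mathcal U_T:=g_T(\sqrt T\hat H)=\frac{a_T^\circ-h_T(\zeta)}{b_T\psi_0}.$$

Let $R_T:=1/(12\bar\zeta\,b_T)$, so that $R_T/\sqrt T\le1/4$. On $\{|H|\le R_T\}$, Lemma S.1 and (S.4) give $|g_T(H)|\le C|H|$. Outside this ball, Lemma S.2(i) and (3) give

$$E\big[|\mathcal U_T|\,\mathbb I\{|\sqrt T\hat H|>R_T\}\big]\le\frac{Cb_T^4}{b_T\psi_0}\to0$$

uniformly in $P$. By the same lemma, $|\sqrt T\hat H|$ has bounded third moments. Hence $\mathcal U_T$ is uniformly integrable along every sequence in $\mathcal P$, and $\sup_PE|\mathcal U_T|=O(1)$. This proves (i). As $\psi$ is 1-Lipschitz, it also gives $\psi(p)/\psi_0\to1$ uniformly.

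For (ii), take any sequence $P_T\in\mathcal P$. By Lemma S.1 and (S.4), $g_T$ is $(1+o(1))$-Lipschitz on each fixed ball, and $g_T(0)=0$. By the Arzelà–Ascoli theorem and Lemma S.2(ii), there is a subsequence along which:

- $g_T$ converges locally uniformly to a 1-Lipschitz function $g$;
- $\sigma(P_T)\to\sigma$ and $\sqrt T\hat H\xrightarrow{d}\mathbb G$.

Then $\mathcal U_T\xrightarrow{d}g(\mathbb G)$, and $g(\mathbb G)$ is a $\sigma$-Lipschitz function of a standard Gaussian vector. Uniform integrability and Lemma S.3 give

$$\frac{\mathcal B(a_T^\circ,P_T)}{b_T}=\frac{\psi_0}{2\psi(p)}\,E|\mathcal U_T-E\mathcal U_T|\ \to\ \tfrac12E|g(\mathbb G)-Eg(\mathbb G)|\le\frac{\sigma}{\sqrt{2\pi}}.$$

The argument applies to every subsequence of every sequence, which proves (ii). ∎

### S.3.3 Proof of Proposition 3

*Step 1: least favorable designs.* Let $q:=\bar\sigma^{-2}$. For $\zeta\in[0,\bar\zeta]$, define $P_\zeta$ by $\Pi=0$, $X_1=0$ and

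$$\eta_t=q^{-1/2}\,\iota_t\,\Sigma_\zeta^{1/2}e_t.$$

Here $\iota_t\sim\text{Bernoulli}(q)$ and $e_t\sim N(0,I_d)$ are independent i.i.d. sequences. In $\Sigma_\zeta$, the pair $(u_{k+1,t},w_{1,t})$ has variances $\cosh\zeta$ and covariance $\sinh\zeta$. The pairs $(u_{k+j,t},w_{j,t})$, $2\le j\le s$, have the same form with $\bar\zeta$ in place of $\zeta$. All other variances are one and all other covariances are zero.

This is a proxy-SVAR with diagonal $B$ and $\Lambda$, and with strength $\zeta$. For traceless $M$, $\operatorname{Var}(\frac12\xi_t'M\xi_t)=\operatorname{tr}M^2/(2q)$, so $\sigma(P_\zeta)=\bar\sigma$. Thus $P_\zeta\in\mathcal P$ for $K$ large. The design is Gaussian when $\bar\sigma=1$, and otherwise has a common volatility factor.

*Step 2: an exact location model.* The following structure is that of Fisher's (1956) problem of the Nile. Set

$$S_\pm:=\frac q2\sum_t(u_{k+1,t}\pm w_{1,t})^2,\qquad A:=(S_+S_-)^{1/2},\qquad V:=\tfrac12\log(S_+/S_-),$$

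with $V:=0$ if $A=0$. Given $\sum_t\iota_t=j\geq1$, the variables $e^{\mp\zeta}S_\pm$ are independent $\chi^2_j$. Moreover,

$$dP_\zeta/dP_0=\exp\{A\cosh V-A\cosh(V-\zeta)\}.$$

So the $P_\zeta$ are mutually equivalent, and $(A,V)$ is sufficient. Given $j$, the density of $(A,V)$ is proportional to $A^{j-1}e^{-A\cosh(V-\zeta)}$. Hence the law of $A$ is free of $\zeta$, and given $A>0$, $V-\zeta$ has the symmetric density

$$f_A(v)\propto e^{-A\cosh v}.$$

Let $\mathcal E:=\{A\ge qT/2\}$ and $m_T:=E_\zeta[\mathbb I_{\mathcal E}|V-\zeta|]$, which is free of $\zeta$. As $A\to\infty$, the function $\exp\{-A(\cosh(v/\sqrt A)-1)\}$ converges to $e^{-v^2/2}$, and it is bounded by this limit. Also $A/T\to_pq$. Dominated convergence gives

$$m_T=(1+o(1))\,\bar\sigma\sqrt{2/(\pi T)}.\tag{S.5}$$

Put $\bar F_A(v):=\int_{|v|}^\infty f_A$. Then $\int\bar F_A=E_\zeta[\,|V-\zeta|\mid A]$. Since $\cosh(|v|+y)-\cosh v\ge y^2/2$ for $y\ge0$,

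$$\frac{\bar F_A(v)}{f_A(v)}\le\int_0^\infty e^{-Ay^2/2}\,dy\le\sqrt{\frac{\pi}{qT}}\qquad\text{on }\mathcal E.\tag{S.6}$$

*Step 3: a smoothed power function.* Let $a_T\in\mathcal A_T$, $p(\zeta):=E_\zeta a_T$ and $\beta:=\sup_\zeta\mathcal B(a_T,P_\zeta)$. The error constraints and the equivalence of the $P_\zeta$ imply $0<p(\zeta)<1$.

By sufficiency, $\bar a(A,V):=E_\zeta[a_T\mid A,V]$ can be chosen free of $\zeta$. By Jensen's inequality,

$$E_\zeta|\bar a-p(\zeta)|\le2\beta\,\psi(p(\zeta)).$$

Define

$$\tilde p(\zeta):=\frac1{m_T}\,E\Big[\mathbb I_{\mathcal E}\int\bar a(A,v)\,\bar F_A(v-\zeta)\,dv\Big],$$

where the expectation is over $A$.

First, $\tilde p(\zeta)=E_\zeta[\bar a\,\mathcal M]$, where

$$\mathcal M:=\frac{\mathbb I_{\mathcal E}\,\bar F_A(V-\zeta)}{m_T\,f_A(V-\zeta)}$$

has mean one. By (S.5) and (S.6), $0\le\mathcal M\le\pi/\sqrt2+o(1)$, which is below $5/2$ for large $T$. Hence

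$$|\tilde p-p|=|E_\zeta[(\bar a-p)\mathcal M]|\le5\beta\,\psi(p).$$

Second, $\bar F_A'(v)=-\operatorname{sign}(v)f_A(v)$. By Fubini's theorem $\tilde p$ is absolutely continuous. Since $\operatorname{sign}(V-\zeta)$ has mean zero given $A$,

$$|\tilde p'(\zeta)|=\frac1{m_T}\Big|E_\zeta\big[\mathbb I_{\mathcal E}\operatorname{sign}(V-\zeta)\,(\bar a-p)\big]\Big|\le\frac{2\beta\,\psi(p)}{m_T}.$$

*Step 4: integration.* Suppose $\beta<1/5$. As $\psi$ is 1-Lipschitz, $\psi\ge(1-5\beta)\psi(p)$ on the segment between $p$ and $\tilde p$. Therefore

$$|G(\tilde p)-G(p)|\le\frac{5\beta}{1-5\beta},\qquad|(G\circ\tilde p)'|\le\frac{2\beta}{(1-5\beta)\,m_T}.$$

For $0\le\zeta\le\zeta'\le\bar\zeta$, it follows that

$$|G(p(\zeta'))-G(p(\zeta))|\le\frac{\beta}{1-5\beta}\Big\{\frac{2(\zeta'-\zeta)}{m_T}+10\Big\}.\tag{S.7}$$

At $(\zeta,\zeta')=(\zeta_0,\zeta_1)$ the left side is at least $D$. Rearranging gives

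$$\beta\ge\frac{D}{2\Delta/m_T+10+5D},$$

which also holds trivially if $\beta\ge1/5$. The proposition follows from (S.5) and $10\le30D$. ∎

### S.3.4 Proof of Proposition 4

Since (3) implies $b_T\to0$, the lower bound follows from Proposition 3.

The adjustment multiplies $\Delta$ by $1-2\epsilon_T$. As $\psi(v)\ge v(1-v)$ and $\alpha,\delta\le1/3$, it increases $D$ by at most $-3\log(1-\epsilon_T)$. It thus multiplies $b_T$ by $1+o(1)$ and preserves (3). Proposition 2(ii) then gives the upper bound on the bias.

It remains to show that the adjusted test belongs to $\mathcal A_T$. If $\zeta(P)\le\zeta_0$, it accepts with conditional probability $(1-\epsilon_T)\delta$ unless $\hat\zeta-\zeta(P)>\epsilon_T\Delta$. By Lemma S.2(i) and $(\Delta\sqrt T)^{-1}\le3b_T$,

$$p(P)\le(1-\epsilon_T)\delta+C\,b_T^4\,\epsilon_T^{-4}=(1-\epsilon_T)\delta+C\,\epsilon_T\,b_T^3.$$

By (3), this is at most $\delta$ for large $T$. The same argument bounds $1-p(P)$ by $\alpha$ when $\zeta(P)\ge\zeta_1$. ∎

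### S.3.5 Proofs of Corollaries 1 and 2

For $\psi(p)=p(1-p)$, the probability $P(E)$ lies between $P(E\mid\text{accept})$ and $P(E\mid\text{reject})$. So for either outcome,

$$|P(E\mid\text{outcome})-P(E)|\le\mathcal B(a_T^\circ,P).\tag{S.8}$$

In Corollary 1, $b_T\sim2T^{-1/2}\log^2T$, so (3) holds. By Assumption 2(ii), $r$ is within a factor $\sqrt K$ of the smallest singular value of $\Lambda_T$. For large $T$, therefore, $h_T(\zeta(P_T))=1-\alpha$ in case (i) and $h_T(\zeta(P_T))=1/T$ in case (ii). Both claims follow from Proposition 2(i). Claim (iii) follows from Proposition 2(ii) and (S.8).

In Corollary 2, claim (i) follows from (S.8) and Proposition 2(ii). For (ii), let $\gamma$ be the true response. By (S.8), the coverage of the two-step set is at least

$$p\,P(\gamma\in\mathcal I^{\rm std})+(1-p)\,P(\gamma\in\mathcal I^{\rm rob})-\mathcal B(a_T^\circ,P).$$

If $\zeta(P)\ge\zeta_0$, both coverage probabilities are at least $1-\nu-o(1)$. Otherwise, $p\le\delta(1+O(b_T))\to0$ by Proposition 2(i), and the robust set alone gives the bound. All remainders are uniform on $\mathcal P'$. ∎
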